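# Optimal Regret Forces Chaos: A Characterization for Almost Every Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Regularized-Leader (FTRL) dynamics guarantee constant regret, and in zero-sum games with a fully-mixed equilibrium they are Poincaré recurrent. We determine, for almost every zero-sum game, whether the motion is chaotic. Each of the two agents may use any Lipschitz function of her cumulative payoffs that guarantees constant regret. For an open set of $m\times n$ games of full measure, the system has positive topological entropy **if and only if** some $3\times3$ subgame has a fully-mixed equilibrium. In particular, it is chaotic whenever the Nash equilibrium uses at least three actions, whatever the learning rules are. In almost every $3\times3$ game with a fully-mixed equilibrium, every sufficiently high energy level is chaotic. The proof combines passivity, symplectic dynamics, and an algebraic argument that controls all periodic orbits of the limiting best-response flow at once.

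## 1 Introduction

Regret bounds describe the average performance of a learner, but say little about her behavior at a given moment. In zero-sum games, the main tool for studying that behavior is conservation of energy. Replicator Dynamic and the other FTRL dynamics are Hamiltonian [Hof96, BP19], and they are Poincaré recurrent when there is a fully-mixed equilibrium [PS14, MPP18]. Cheung and Piliouras [CP21] traced both constant regret and recurrence to one control-theoretic property, lossless passivity, and likened the resulting motion to that of a pendulum.

Recurrence, however, is shared by pendulums and by highly unpredictable systems. Sato, Akiyama and Farmer [SAF02] found numerically that Replicator Dynamic is chaotic in certain Rock-Paper-Scissors games. This leads to our first question:

> *Is learning in a typical zero-sum game regular or chaotic?*

The closest rigorous results concern special games. Van Strien and Sparrow [vSS11] and van Strien [vS11] found chaos in the piecewise linear flows induced by fictitious play, for particular families of $3\times3$ games. Other games were explored numerically in [OvS11]. Alishah, Duarte and Peixe [ADP23] used a piecewise linear limit to obtain chaos in a polymatrix replicator example. Alves and Meiwes [AM26] constructed star-shaped polytopes whose smoothings have positive entropy. Complex behavior is also known to arise from discretization [CP19] and in specially designed general-sum games [AFP21].

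In symplectic dynamics, positive entropy is known for generic three-dimensional Reeb flows [CDHR24]. Such theorems perturb the system in an infinite-dimensional space. They do not apply to a fixed learning rule, where only finitely many payoffs can vary. So we also ask:

> *Can the agents avoid chaos, while keeping constant regret, by choosing their learning rules well?*

**Our Contributions.** We answer both questions for continuous-time dynamics driven by cumulative payoffs, the model of [CP21]. Call such a dynamic *admissible* if it is Lipschitz and guarantees constant regret.

- In almost every $3\times3$ zero-sum game with a fully-mixed equilibrium, every pair of admissible dynamics has positive topological entropy on every sufficiently high energy level (Theorem 12).
- In almost every $m\times n$ zero-sum game, a pair of admissible dynamics has positive topological entropy exactly when some $3\times3$ subgame has a fully-mixed equilibrium (Theorem 13).

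In both results the set of good games is open and does not depend on the dynamics.

At high energy, all admissible dynamics approach one flow on the boundary of a four-dimensional polytope. We find a horseshoe in this flow by the scheme that Knieper and Weiss [KW02] used for geodesic flows: construct a return map, find a saddle, and show that its invariant curves cross. Two new ingredients are needed. First, we cannot remove degenerate orbits by local perturbations. We show instead that every periodic orbit has eigenvalues outside the field generated by the payoffs, and we exclude saddle connections by Galois conjugation. Second, the known theorems on global return maps require smoothness, and we extend one of them to our polytopes.

**Roadmap.** Section 2 fixes the model, and Section 3 introduces the limiting flow. Section 4 describes its periodic orbits. Sections 5 and 6 prove the two theorems. The appendix contains the proofs of three propositions.

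## 2 Preliminary

Let $\Delta^n$ be the probability simplex, $\mathbf 1$ the all-ones vector and $e_j$ the $j$-th unit vector. Put $\operatorname{logit}(q)_j=e^{q_j}/\sum_k e^{q_k}$.

**Learning Dynamic and Regret.** A learning dynamic has the form $\dot q=p$, $x=f(q)$. Here $p$ is the payoff stream, $q$ is the cumulative payoff, and $f:\mathbb R^n\to\Delta^n$ is the conversion function. It *guarantees constant regret* if, for each $q(0)$,
$$\max_j\int_0^Tp_j\,dt-\int_0^T\langle p,x\rangle\,dt$$
is bounded above uniformly in $p$ and $T$. It is *admissible* if, in addition, $f$ is globally Lipschitz. Examples are Replicator Dynamic ($f=\operatorname{logit}$), Online Gradient Descent, FTRL with any continuous strongly convex regularizer, and convex combinations of these [CP21].

Admissible dynamics are lossless, with a storage function $E$ that need not be convex.

**Lemma 1.** *Let $f$ be admissible.*

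*(a) $f=\nabla E$, where $E(q+r\mathbf 1)=E(q)+r$ and $E(q)-\max_jq_j$ is bounded.*

*(b) $f=F\circ\operatorname{logit}$ for a continuous $F:\Delta^n\to\Delta^n$ with $\operatorname{supp}F(s)\subseteq\operatorname{supp}s$. On each face of $\Delta^n$, $F$ again defines an admissible dynamic.*

**Proof.** If $\oint\langle f,dq\rangle\ne0$ on a polygonal loop, then running around it repeatedly in the appropriate direction gives unbounded regret. So $f=\nabla E$. Since $f\in\Delta^n$, $E$ is nondecreasing and $E(q+r\mathbf 1)=E(q)+r$. Hence $E(q)\le E(0)+\max_j q_j$. The regret on reaching $q$ is $\max_j(q_j-q_j(0))-E(q)+E(q(0))$, which gives the lower bound.

For a nonempty set $I$ of actions, let $E_I(q_I)$ be the monotone limit of $E$ as the other coordinates tend to $-\infty$. It is within a constant of $\max_{j\in I}q_j$. Suppose $q^k_I\to q_I$ and the other coordinates of $q^k$ tend to $-\infty$. The functions $d\mapsto E(q^k+d)$ converge to $E_I(q_I+d_I)$ and have uniformly Lipschitz gradients. Therefore $f(q^k)\to(\nabla E_I(q_I),0)$, and $\nabla E_I$ is Lipschitz. This proves (b). ∎

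**Dynamical Game System.** In the zero-sum game $A\in\mathbb R^{m\times n}$, the row agent receives $x^{\mathsf T}Ay$ from the column agent. With admissible $f_1,f_2$, the *dynamical game system* (DGS) is
$$\dot u=Af_2(v),\qquad \dot v=-A^{\mathsf T}f_1(u),$$
where $u$ and $v$ are taken modulo $\mathbf 1$. In the coordinates $(s,s')=(\operatorname{logit}u,\operatorname{logit}v)$, it reads
$$\dot s_i=s_i\big[(AF_2(s'))_i-\langle s,AF_2(s')\rangle\big],$$
and similarly for $s'$. This vector field is continuous on $\Delta^m\times\Delta^n$. Each open face is invariant and carries an admissible DGS of the corresponding subgame. So solutions are unique and form a continuous flow on $\Delta^m\times\Delta^n$. For Replicator Dynamic this is the usual flow of mixed strategies.

**Topological Entropy.** For a flow on a compact metric space, let $N(\delta,T)$ be the largest number of orbits any two of which are $\delta$ apart at some time in $[0,T]$. The *topological entropy* is $\lim_{\delta\to0}\limsup_{T\to\infty}T^{-1}\log N(\delta,T)$. We call a flow *chaotic* if its entropy is positive. By continuity, counting only interior orbits of a DGS gives the same entropy.

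## 3 Passivity and the Best-Response Flow

Call a $3\times3$ game *regular* if the entries in each row and each column are distinct, and it has a unique equilibrium $(x^*,y^*)$, which is fully mixed. Regular games form an open set. Until Section 6, $A$ is regular.

The matrix $A$ induces an isomorphism $\mathbf 1^\perp\to\mathbb R^3/\mathbb R\mathbf 1$, whose inverse we denote by $A^{-1}$. On $V=(\mathbb R^3/\mathbb R\mathbf 1)^2$, define the symplectic form
$$\omega((u,v),(u',v'))=\langle A^{-1}u,v'\rangle-\langle A^{-1}u',v\rangle .$$
The velocity $\xi(x,y)=(Ay,-A^{\mathsf T}x)$ satisfies
$$\omega(\xi(x,y),(u,v))=\langle x-x^*,u\rangle+\langle y-y^*,v\rangle.\tag{1}$$
So the DGS is the Hamiltonian flow of its *energy*
$$L(u,v)=E_1(u)-\langle x^*,u\rangle+E_2(v)-\langle y^*,v\rangle .$$
By Lemma 1, $L$ is within a constant of
$$H(u,v)=\max_iu_i-\langle x^*,u\rangle+\max_jv_j-\langle y^*,v\rangle .$$

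The set $\Sigma=\{H=1\}$ is a three-sphere bounding a convex polytope. Its faces correspond to the proper subgames $\operatorname{argmax}u\times\operatorname{argmax}v$:

| Face | Size of the subgame |
|---|---|
| facet (a tetrahedron) | $1\times1$ |
| triangle | $2\times1$ or $1\times2$ |
| edge | $2\times2$, $3\times1$ or $1\times3$ |
| vertex | $3\times2$ or $2\times3$ |

A *pendulum edge* is an edge whose subgame is $2\times2$ and has no pure equilibrium. On $\Sigma$ we consider the inclusion
$$\dot z\in\{\xi(x,y):\ \operatorname{supp}x\subseteq\operatorname{argmax}u,\ \operatorname{supp}y\subseteq\operatorname{argmax}v\},\qquad z=(u,v).\tag{2}$$
Van Strien [vS11] showed that such inclusions generically define flows. Passivity gives a short proof of what we need.

**Lemma 2.** *The inclusion (2) defines a continuous flow $\varphi$ on $\Sigma$. Its orbits are polygonal, and each straight piece either crosses a facet or is a whole pendulum edge.*

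**Proof.** By (1), $H$ is conserved. Let $I\times J$ be the subgame at $z\in\Sigma$. One agent has at most two actions in it. As entries are distinct, it could have several equilibria only if a mixture of two actions made three opposing actions indifferent. Only $x^*$ and $y^*$ make three actions indifferent, so the subgame has a unique equilibrium $(\hat x,\hat y)$. Let $\nu$ be its value.

For a short time, any solution from $z$ uses only $I\times J$. The function
$$\Psi=\max_iu_i-\langle\hat x,u\rangle+\max_jv_j-\langle\hat y,v\rangle\tag{3}$$
is nonnegative, vanishes at $z$, and satisfies $\dot\Psi=x^{\mathsf T}A\hat y-\hat x^{\mathsf T}Ay\le0$. So $\Psi$ stays zero, $\hat x^{\mathsf T}Ay=\nu$, and $\max_iu_i$ grows at rate $\nu$. All rows of $I$ start tied, so the average of $y$ over $[0,t]$ gives each of them at most $\nu$. That average is therefore $\hat y$. The same holds for $x$, and the solution is $z+t\xi(\hat x,\hat y)$. This line does solve (2), and it enters a facet or follows a pendulum edge.

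The game $-A$ gives the same conclusion backward in time, so corners are isolated. Continuity follows from uniqueness. ∎

**Approximations.** An *approximation* of $\varphi$ is a sequence of flows on radial graphs converging to $\Sigma$, with bounded velocities, such that velocities at points $z_k\to z$ accumulate only in the set (2) at $z$. We identify the graphs with $\Sigma$ radially. The sets in (2) are convex, so by Arzelà–Ascoli and Lemma 2, orbits converge to those of $\varphi$ uniformly on bounded time intervals.

The flows (2) of games $A_k\to A$ form an approximation. So do the rescaled DGS $z(t)=(u,v)(et)/e$ on the levels $\{L=e\}$, as $e\to\infty$; compare [HSV09]. Indeed, Lemma 1(b) gives the condition on velocities. By (1), the radial derivative of $L(ez)/e$ then tends uniformly to $H$ near $\Sigma$, so the levels are radial graphs.

**Horseshoes.** A *section* is a small open disc in $\Sigma\cap\ker\ell$, where the linear functional $\ell$ is positive on all nearby velocities. By (1), $\ell=\omega(\cdot,z_0)$ gives a section through any $z_0\in\Sigma$. A *holonomy* is a map $z\mapsto\varphi_{T(z)}(z)$ between subsets of sections, with continuous travel time $T>0$. The following definition is in the style of [KY01].

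**Definition 3.** A *box* is a rectangle $X=[a,b]\times[c,d]$ in continuous coordinates on an open part of a section. It *stretches across* $X'=[a',b']\times[c',d']$ *through* a compact set $K\subseteq X$ if there are $\delta>0$ and a holonomy from $K$ into the coordinate patch of $X'$ with this property: every path joining the left and right sides of $X$ has a subpath in $K$ whose image stays in $\mathbb R\times[c'+\delta,d'-\delta]$ and attains both first coordinates $a'-\delta$ and $b'+\delta$. A *horseshoe* is a finite cyclic sequence of boxes, each stretching across the next through two disjoint sets.

**Lemma 4.** *Suppose $\varphi$ has a horseshoe with all travel times less than $T$. Then all but finitely many flows of any approximation have a horseshoe, and have entropy at least $(\log2)/T$.*

**Proof.** The sections remain sections and the holonomies converge uniformly, so the stretching persists with margin $\delta/2$. By passing repeatedly to subpaths, we realize all $2^n$ sequences of $n$ choices between the two sets. Two orbits that remain sufficiently close reach each successive section at nearly the same time and place. The two sets are a positive distance apart, so such orbits make the same choices. This gives $2^n$ orbits on $[0,nT]$ that are separated by a distance independent of $n$. ∎

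## 4 Periodic Orbits of Generic Games

Call $A$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every game is generic.

A *cell* is a pair $c=(i,j)$ of actions. Its facet lies in the hyperplane $\omega(\xi_c,\cdot)=1$, where $\xi_c=\xi(e_i,e_j)$. Let $\Pi_c$ be the affine plane of all lines with direction $\xi_c$ in this hyperplane.

A *step* $c\to c'$ changes the action of one agent. It is *directed* if it raises her payoff. To any step we associate the linear map
$$\zeta\mapsto\zeta+T(\zeta)(\xi_c-\xi_{c'}),$$
where $T(\zeta)$ is the time, possibly negative, at which the line $\zeta+t\xi_c$ ties the two exchanged actions. This map bends the line at the tie. By (1) it is a symplectic transvection, so it induces an area-preserving affine map $\Pi_c\to\Pi_{c'}$. The reverse step gives the inverse map. For a walk $w$, let $P_w$ be the composition of its steps. The coefficients of $P_w$ are rational functions of $A$ over $\mathbb Q$.

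Every orbit segment with ends inside facets and containing no vertex is described by a directed walk, its *itinerary*. When the orbit crosses an edge, the directed graph of that edge's subgame is acyclic, and the next facet is its only sink. We then insert a directed path to the sink, taking zero time. It follows that holonomies preserve the area $|\omega|$ on sections.

Near the interior of a pendulum edge, the function (3) of its subgame is conserved. We call it the *amplitude*.

**Proposition 5.** *Let $A$ be regular and generic.*

*(a) An orbit segment that starts and ends at vertices, with no vertex in between, is a pendulum edge.*

*(b) A periodic orbit containing no vertex meets no edge. If $w$ is its itinerary, then $(\operatorname{tr}DP_w)^2-4$ is not the square of a rational function of $A$ over $\mathbb C$.*

*(c) Suppose the flow enters and leaves a vertex along pendulum edges. Then the ratio of outgoing to incoming amplitude is not constant on nearby orbits.*

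The proof is in Appendix A. In (b), the return map is affine near the orbit. Its trace is a nonconstant rational function, so its value at $A$ is transcendental. The return map is therefore a linear saddle or an irrational rotation.

## 5 Lossless DGS and Chaos

Let $A$ be regular and generic. There are two cases, treated in Appendices B and C.

**Proposition 6.** *If some periodic orbit contains a vertex, then $\varphi$ has a horseshoe.*

**Proposition 7.** *If no periodic orbit contains a vertex, there is a periodic orbit $\gamma$ with the following property. Let $N$ be obtained from $\Sigma$ by replacing $\gamma$ with the torus of its normal directions. Then the flow on $N$ is a suspension of an orientation-preserving homeomorphism $\Phi$ of a closed disc, and returns to the disc count linking with $\gamma$. The map $\Phi$ preserves a finite nonatomic measure that is positive on open sets.*

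In the next three lemmas we assume the second case. Double the disc along its boundary, so that $\Phi$ acts on a sphere. If $\gamma$ is elliptic, the equator has no periodic points. If $\gamma$ is hyperbolic, it has finitely many. They are saddles, because $(x,y)\mapsto(\lambda x,y/\lambda)$ is a linear saddle in the blow-up coordinates $(x,y/x)$ and $(x/y,y)$.

A *branch* is one half of the stable or unstable curve of a saddle. A *connection* is a branch that is both stable and unstable, possibly for different saddles.

**Theorem 8** ([OC22, Theorem 1.2(2)], extending [Mat81]). *Consider an orientation-preserving homeomorphism of the sphere that preserves a finite measure positive on open sets. Suppose every fixed point is, in continuous local coordinates, a linear saddle or a nontrivial rotation. Then every invariant branch is a connection, or accumulates on both adjacent branches through the adjacent sectors.*

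**Lemma 9.** *Outside a null set of games, $\Phi$ has a periodic saddle in the interior of the disc.*

**Proof.** Suppose not. Then every interior periodic point has index $1$ under each iterate that fixes it. Let $b$ be the number of periodic points on the equator. The Lefschetz formula, applied to highly divisible iterates on the sphere, shows that the open disc contains exactly $1+b/2$ periodic points.

An area-preserving homeomorphism of the open annulus with one periodic point has infinitely many [Fra92]. Applying this to an iterate on the punctured disc gives $b=0$. So $\varphi$ has exactly two periodic orbits $\gamma,\gamma'$. Both are elliptic, and they link once.

Remove a small invariant disc around the fixed point of $\Phi$. By the Poincaré–Birkhoff theorem, the two boundary circles of the remaining annulus have equal rotation numbers. So orbits on the two corresponding tori have the same asymptotic direction in homology. Measured by linking with $\gamma$ and $\gamma'$, these directions are $(\theta,1)$ and $(1,\theta')$, where the two traces are $2\cos2\pi\theta$ and $2\cos2\pi\theta'$. Thus $\theta\theta'=1$.

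The traces are nonconstant rational functions from a countable list. So $A$ satisfies one of countably many analytic equations, and it remains to show that none holds on an open set. If one did, restricting to a line would give a nonzero polynomial $R$ with
$$R(\cos2\pi\theta,\cos(2\pi/\theta))=0$$
on an interval, and hence for all $\theta\ne0$. Replacing $\theta$ by $\theta+n$ for $n\in\mathbb N$ fixes the first argument and gives infinitely many values of the second. Then $R=0$, a contradiction. ∎

**Lemma 10.** *No branch of an interior saddle is a connection.*

**Proof.** Suppose a connection leads from an orbit with itinerary $w$ to one with itinerary $w'$, where either orbit may be $\gamma$. Let $o,o'$ be the fixed points of $P_w,P_{w'}$. An arc of the connection corresponds to an interval on the unstable line $\ell^u$ of $P_w$. Holonomy carries this interval to an interval on the stable line of $P_{w'}$. Moving along the connection takes us away from $o$ and toward $o'$. So the distance $s'$ from $o'$ is a strictly *decreasing* function of the distance $s$ from $o$.

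Only finitely many orbits contain vertices, and there are countably many itineraries. So two points of the interval share an itinerary $g$. Then $P_g\ell^u$ is the stable line of $P_{w'}$.

All three affine maps are defined over the field $\mathbb K$ generated by the entries of $A$. By Proposition 5(b), an automorphism of $\overline{\mathbb K}$ over $\mathbb K$ exchanges $\ell^u$ with the stable line $\ell^s$ of $P_w$. Hence $P_g\ell^s$ also passes through the $\mathbb K$-rational point $o'$, and so $P_go=o'$. At our two points we therefore have $s'=cs$ with the same $c>0$. This is *increasing*, a contradiction. ∎

**Lemma 11.** *If $\Phi$ has an interior saddle, then $\varphi$ or its time reversal has a horseshoe.*

**Proof.** Pass to an iterate, still called $\Phi$, that equals $(x,y)\mapsto(\lambda x,y/\lambda)$ with $\lambda>1$ in a chart around the saddle $o$. Scale the chart so that it contains a large square. Let $\Gamma$ and $\Gamma'$ be the branches that start along the positive $x$-axis and the positive $y$-axis.

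*The branches meet.* We use the argument of [Pix82, Oli87]. Suppose they are disjoint. By Theorem 8 and Lemma 10, both enter $R=\{0<x,y\le1,\ xy\le\epsilon\}$, where $\epsilon<\lambda^{-2}$. The first point $a$ of $\Gamma$ in $R$ has $y>1/\lambda$, since otherwise $\Phi^{-1}a$ would be an earlier one. Likewise, the first point $a'$ of $\Gamma'$ in $R$ has $x>1/\lambda$. Close the two initial arcs by the straight segments $ao$ and $a'o$. The resulting closed curves meet only at $o$, and they cross there. This is impossible on a sphere.

*The branches cross.* Take a common point $z$. The arcs of $\Gamma$ and $\Gamma'$ from $z$ to $\Phi z$ differ, as there is no connection. So some Jordan curve $J$ consists of an arc of $\Gamma$ and an arc of $\Gamma'$. Let $\Omega$ be a side of $J$ whose measure is at most that of the other side. By recurrence, $\Phi^k\Omega$ meets $\Omega$ for arbitrarily large $k$. For large $k$, the $\Gamma$-arcs of $J$ and $\Phi^kJ$ are disjoint, and so are their $\Gamma'$-arcs.

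If $\Phi^kJ$ missed $\Omega$, then $\Omega\subsetneq\Phi^k\Omega$. If it missed the other side, that side would lie strictly inside a side of $\Phi^kJ$. A strict inclusion of Jordan domains strictly increases measure, so both are impossible. The two corners of $\Phi^kJ$ lie off $J$, so one of its two arcs has points on both sides of $J$. Reversing time if necessary, we may assume it is the $\Gamma$-arc. This arc meets $J$ only inside the $\Gamma'$-arc of $J$. Hence it has subarcs arbitrarily close to that arc of $\Gamma'$ with endpoints on opposite sides.

*The horseshoe.* We conclude as in [BW95]. Transfer the chart to a section. We have obtained an interval $I=[x_0,x_1]$ on the positive $x$-axis and a holonomy $G=(G_1,G_2)$ from a neighborhood of $I$ into the chart, such that $G_1$ has opposite signs at the ends of $I$. For small $\delta$, put
$$X=I\times[-\delta,\delta],\qquad K_n=\{z\in X:\lambda^nG_1(z)\in[x_0/2,2x_1]\}.$$
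For every large $n$, the holonomy $\Phi^nG$ stretches $X$ across itself through $K_n$. Two values of $n$ far apart give disjoint sets. ∎

**Theorem 12.** *There is an open set $\mathcal C$ of regular $3\times3$ games, containing almost every regular game, with the following property. For each $A\in\mathcal C$ there is $c>0$ such that, for every pair of admissible dynamics and every sufficiently large $e$, the DGS has topological entropy at least $c/e$ on the compact level $\{L=e\}$.*

**Proof.** Let $\mathcal C$ consist of the regular games for which $\varphi$ or its reversal has a horseshoe. It contains almost every regular game by Propositions 6 and 7 and Lemmas 9 and 11. Lemma 4, applied to nearby games, shows that $\mathcal C$ is open. Applied to the rescaled DGS, it gives entropy at least some $c>0$ depending only on $A$. Undoing the rescaling divides entropy by $e$, and reversing time preserves it. ∎

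## 6 A Characterization of Chaotic Zero-Sum Games

**Theorem 13.** *For all $m,n$ there is an open set $\mathcal G\subseteq\mathbb R^{m\times n}$ of full measure such that, for every $A\in\mathcal G$, the following are equivalent:*

1. *The DGS is chaotic for some pair of admissible dynamics.*
2. *The DGS is chaotic for every pair of admissible dynamics.*
3. *Some $3\times3$ subgame of $A$ has a fully-mixed equilibrium.*

*They hold whenever an equilibrium strategy of $A$ uses at least three actions.*

**Proof.** Call $A$ *nondegenerate* if its square submatrices are invertible, no nonzero vector supported on $k$ columns gives $k+1$ rows equal payoffs, and the same holds for $A^{\mathsf T}$. This excludes finitely many algebraic hypersurfaces. Among nondegenerate games, whether a given $3\times3$ subgame has a fully-mixed equilibrium is locally constant, and any such subgame is regular. Let $\mathcal G$ consist of the nondegenerate games in which all such subgames lie in $\mathcal C$. It is open and has full measure.

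We first show that *a nondegenerate $k\times k$ game with a fully-mixed equilibrium $(x,y)$ has a $(k-1)\times(k-1)$ subgame with one*, for $k\ge2$. Let $B$ be the inverse of its matrix. Choose $(j,i)$ maximizing $|C_{ji}|$, where $C_{ji}=B_{ji}/(y_jx_i)$. The vector
$$y'=y-(y_j/B_{ji})Be_i$$
has entries $y_l(1-C_{li}/C_{ji})\ge0$, and $y'_j=0$. It gives all rows other than $i$ the same nonzero payoff. By nondegeneracy, its other $k-1$ entries are positive. The symmetric construction for $x$ shows that deleting row $i$ and column $j$ leaves a fully-mixed equilibrium.

In a nondegenerate game the two equilibrium supports have equal size. So this descent proves the last sentence of the theorem.

If (3) holds, apply Theorem 12 on the invariant face of the subgame to obtain (2). Clearly (2) implies (1).

Suppose (1) holds. By the variational principle, some ergodic measure has positive entropy. It is carried by an open face $I\times J$. Along a typical orbit, the state is recurrent and the average strategies converge to some $(\bar x,\bar y)$ supported in $I\times J$. Recurrence forces $A\bar y$ to be constant on $I$ and $A^{\mathsf T}\bar x$ to be constant on $J$. By nondegeneracy,
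$$|I|\le|\operatorname{supp}\bar y|\le|J|\le|\operatorname{supp}\bar x|\le|I|.$$
So $I\times J$ is a square subgame with a fully-mixed equilibrium. Continuous flows on compact surfaces have zero entropy [You77], so $|I|\ge3$. The descent now gives (3). ∎

For independent, identically distributed payoffs with a density, disjoint $3\times3$ blocks show that condition (3) holds with probability tending to one as $\min(m,n)\to\infty$.

## 7 Conclusion

Constant regret keeps a learner's storage function within a constant of her best cumulative payoff. At high energy this leaves so little freedom that the game alone decides whether learning is chaotic. For almost every game, one fully-mixed $3\times3$ subgame is necessary and sufficient.

Our results have three limits. Positive topological entropy does not imply that the chaotic orbits have positive volume. The exceptional null set of games is not explicit. Finally, in games larger than $3\times3$, our horseshoes lie on boundary faces, which interior orbits follow for arbitrarily long finite times. We do not prove that the interior energy levels of almost every fully-mixed $n\times n$ game are chaotic when $n\ge4$.

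# Appendix

## A Proof of Proposition 5

A rational identity over $\mathbb Q$ that holds at a generic game holds identically. We refute the unwanted identities near additive games, where $P_w$ can be computed for walks of any length. The walk need not describe an orbit of those games.

**A Degenerate Family.** Index actions modulo $3$, so that the walk starts at the cell $(0,0)$. Put
$$\alpha_k=e_{k+2}-e_{k+1},\qquad U_k=\langle\alpha_k,u\rangle,\qquad W_l=\langle\alpha_l,v\rangle.$$
A step has *type* $k$ if it changes the moving agent's strategy by $\pm\alpha_k$. The average strategies along a periodic orbit are $x^*$ and $y^*$. So its itinerary uses at least two row types and at least two column types.

Consider the matrices
$$A_{ij}=(Bh)_i+(B^{\mathsf T}g)_j+\epsilon B_{ij},$$
where $B$ vanishes on row $0$ and column $0$, and $g,h\in\mathbf 1^\perp$. For $\epsilon=1$ this family contains the given game, up to an irrelevant additive constant. We treat $\epsilon,B,g,h$ as indeterminates, and set
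$$M_{kl}=\alpha_k^{\mathsf T}B\alpha_l,\quad \tau_k=\alpha_k^{\mathsf T}Bh,\quad\sigma_l=g^{\mathsf T}B\alpha_l,\quad p_k=g_k/\tau_k,\quad q_l=h_l/\sigma_l .$$
The rows and columns of $M$ sum to zero, and any $2\times2$ block of $M$ gives coordinates for $B$.

On the locus $\tau_k=0$, the vector $h$ is proportional to row $k$ of $M$. On $\sigma_l=0$, the vector $g$ is proportional to column $l$. At general points of these loci and of their intersection, all entries of $g$ and $h$, and all the other $\tau$'s and $\sigma$'s, are nonzero. So each $p_k$ and each $q_l$ has a simple pole of its own.

**Coordinates.** Write $u=-sBh+au^\circ$ and $v=s'B^{\mathsf T}g+bv^\circ$, where $\langle\alpha_k,u^\circ\rangle=-g_k$ and $\langle\alpha_l,v^\circ\rangle=-h_l$. On the line through $(u,v)$ with direction $\xi_{00}$, the functions $U_k$ and $W_l$ vanish at the times
$$T_k=s+ap_k,\qquad T'_l=s'-bq_l .$$
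Since $\langle g,u^\circ\rangle=\langle h,v^\circ\rangle=0$, we have $\epsilon\,\omega(\xi_{00},\cdot)=(s'-s)g^{\mathsf T}Bh$. The step maps are linear, so we may rescale $\Pi_{00}$ to $s-s'=1$ and use $(a,b)$ as coordinates on it. A line that meets an edge of the facet satisfies, according to the kind of edge,
$$a=0,\qquad b=0,\qquad\text{or}\qquad T_k-T'_l=1+ap_k+bq_l=0.\tag{4}$$

**Expansion of $P_w$.** We use the Poisson bracket $\{U_k,W_l\}=M_{kl}$, and put $\beta=\{a,b\}\neq0$. A row step along $\alpha_k$ at time $T$ adds $\epsilon M_{kl}T$ to each $W_l$. A column step along $\alpha_l$ at time $T$ subtracts $\epsilon M_{kl}T$ from each $U_k$.

So the loop of three row steps in column $0$ is the time-one map of the Hamiltonian $\frac\epsilon2\sum_k\tau_kT_k^2=\frac\epsilon2\kappa_1a^2$. The loop of three column steps in row $0$ is that of $\frac\epsilon2\kappa_2b^2$. Here
$$\kappa_1=\sum_kg_k^2/\tau_k,\qquad\kappa_2=-\sum_lh_l^2/\sigma_l .$$

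The *square* $(k,l)$ consists of alternate row and column steps $\alpha_k,\alpha_l,-\alpha_k,-\alpha_l$. In its first cell, let $r,r'$ be the speeds of $U_k,W_l$, and let $T,T'$ be their vanishing times. Put $\mu=\epsilon M_{kl}$, $d=T'-T$ and $D=(r'-\mu)(r+\mu)$. The four steps occur at the times
$$T,\qquad T+\frac{r'd}{r'-\mu},\qquad T+\frac{r'\mu d}{D},\qquad T'+\frac{\mu^2d}{D},$$
and their net effect shifts both $T$ and $T'$ by $\mu^2d/D$. Every single step is $\mathrm{id}+O(\epsilon)$. Hence a loop that travels to this square, circles it and returns the same way acts as $\mathrm{id}+\epsilon^2Y+O(\epsilon^3)$, where $Y$ is the Hamiltonian vector field of $\frac12M_{kl}(T_k-T'_l)^2$.

The graph of cells, with its nine squares filled in, is a torus. So, up to backtracking, a closed walk $w$ consists of loops around squares, with signed counts $N_{kl}$, followed by $n_2$ column loops and $n_1$ row loops, where $n_1,n_2\in\mathbb Z$. If $w$ uses only two row types and two column types, it lies in a planar block of four squares, and we use only those squares. Put
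$$\Lambda_{kl}=N_{kl}M_{kl},\qquad R_k=\sum_l\Lambda_{kl},\qquad C_l=\sum_k\Lambda_{kl},$$
$$Q=\tfrac12\sum_{k,l}\Lambda_{kl}(1+ap_k+bq_l)^2,\qquad \tilde Q=Q+\frac{n_1\kappa_1a^2+n_2\kappa_2b^2}{2\epsilon}.$$
In the fixed point equation for $P_w$, move the row loops to the other side. The equation and its determinant become
$$\nabla\tilde Q=O(\epsilon),\qquad 2-\operatorname{tr}DP_w=\beta^2\epsilon^4\det\big(\nabla^2\tilde Q+O(\epsilon)\big).\tag{5}$$
The first error term is affine in $(a,b)$, with coefficients $O(\epsilon)$.

**Positivity.** The payoff gains of the row agent over all steps of type $k$ sum to $n_1\tau_k-\epsilon R_k$. Directed steps have positive gains in the given game, and $\sum_k\tau_k=0$. This gives two facts about the linear forms $R_k$, and likewise about the $C_l$:

- (P1) If $n_1=0$ and $w$ has row steps of type $k$, all of them directed, then $R_k\ne0$.
- (P2) If $w$ is directed and has a row step, then some $R_k\ne0$.

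**Part (b): The Trace.** If $(\operatorname{tr}DP_w)^2-4$ were a square, then $2-\operatorname{tr}DP_w$ would be zero, or would have even order in $\epsilon$ and a square leading coefficient. We use (5), omitting the factor $\beta^2$.

If $n_1n_2\ne0$, the leading coefficient is $n_1n_2\kappa_1\kappa_2$, which has simple poles. If $n_1\ne0=n_2$, the leading term is $\epsilon^3n_1\kappa_1\sum_lC_lq_l^2$, which is nonzero by (P2) and has odd order. The case $n_1=0\ne n_2$ is symmetric.

If $n_1=n_2=0$, the coefficient of $\epsilon^4$ is $\det\nabla^2Q$. Multiplying it by $(\tau_k\sigma_l)^2$ and restricting to $\tau_k=\sigma_l=0$ gives
$$(g_kh_l)^2\,(R_kC_l-\Lambda_{kl}^2).$$
Take used row types $k,k'$ and a used column type $l$. By (P1), $C_l$ is a nonzero form in $M_{kl}$ and $M_{k'l}$. Exchanging $k$ and $k'$ if necessary, we may assume it involves $M_{k'l}$. The nonzero form $R_k$ involves only row $k$ of $M$. So $R_kC_l-\Lambda_{kl}^2$ has degree exactly one in $M_{k'l}$. Hence $\det\nabla^2Q$ is neither zero nor a square.

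**Part (b): Edges.** We now know that $P_w$ has a unique fixed point, which is a rational function of the game. Suppose the orbit meets an edge, and start $w$ in a facet containing it. This is not a pendulum edge, since the orbit has no vertex. The fixed point satisfies one of the equations (4) identically.

Suppose $a=0$; the case $b=0$ is symmetric. If $n_2\ne0$, then (5) gives $b\to0$ as $\epsilon\to0$, and then $\sum_kR_kp_k=0$. This contradicts (P2). If $n_2=0$, eliminating $b$ from (5) gives
$$\Big(\sum_kR_kp_k\Big)\Big(\sum_lC_lq_l^2\Big)=\Big(\sum_{k,l}\Lambda_{kl}p_kq_l\Big)\Big(\sum_lC_lq_l\Big).$$
Take a used column type $l$. Comparing double poles gives $\sum_k(R_k-\Lambda_{kl})p_k=0$ on $\sigma_l=0$, so $R_k=\Lambda_{kl}$ for all $k$. Then $N$ vanishes outside column $l$. This contradicts (P1) for a second used column type.

Suppose $1+ap_k+bq_l=0$. If $n_1n_2\ne0$, then $(a,b)\to0$, which is absurd. If $n_1\ne0=n_2$, then $a\to0$, and (5) gives
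$$\sum_{l'}C_{l'}q_{l'}(q_{l'}-q_l)=0.$$
But the left side has a double pole for any used type $l'\ne l$. The case $n_1=0\ne n_2$ is symmetric.

If $n_1=n_2=0$, the critical point of $Q$ satisfies $1+ap_k+bq_l=0$. Take used types $k'\ne k$ and $l'\ne l$, and let $\tau_{k'},\sigma_{l'}\to0$. In the variables $(ap_{k'},bq_{l'})$, the function $Q$ tends to a quadratic with Hessian determinant $R_{k'}C_{l'}-\Lambda_{k'l'}^2$. If this is nonzero, then $(a,b)\to0$, which is again absurd.

So $R_{k'}C_{l'}=\Lambda_{k'l'}^2$, and both $R_{k'}$ and $C_{l'}$ are nonzero multiples of $M_{k'l'}$. This holds for every choice of $k'$ and $l'$, so the choices are unique, and the used types are exactly $k,k'$ and $l,l'$. It follows that $N_{k'l}=N_{kl'}=0$, and $N_{kl}\ne0$ by (P1). The squares $(k,l)$ and $(k',l')$ share no step, so the directed walk $w$ uses all four steps of the square $(k,l)$ with one orientation. That square is then a directed cycle, and our edge is a pendulum edge, a contradiction.

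**Part (a).** A segment from a vertex $z$ to a vertex $z'$ that is not a pendulum edge has an itinerary, from a cell $c$ to a cell $c'$. Its linear map carries $\operatorname{span}(z,\xi_c)$ to $\operatorname{span}(z',\xi_{c'})$. The vertices lie on the six lines $\mathbb R(e_k,0)$ and $\mathbb R(0,e_l)$, which do not depend on the game. At $\epsilon=0$ the map is the identity and $\xi_c=\xi_{c'}$ is a general vector. So $z=z'$, and the orbit is periodic.

By symmetry, assume $z\in\mathbb R(e_k,0)$. Close the itinerary by steps between cells whose facets contain $z$. These steps preserve the property of passing through $z$, and their only row type is $k$. The closed walk fixes $(a,b)=(-1/p_k,0)$. By (5), $n_1=0$ and
$$\sum_{k'}R_{k'}p_{k'}(1-p_{k'}/p_k)=0.$$
Some type $k'\ne k$ is used, and only by directed steps. By (P1), the left side has a double pole, a contradiction.

**Part (c).** On a facet of the square $(k,l)$, the amplitude is linear in $(U_k,W_l)$ and constant along orbits. So it is a nonzero multiple of the difference $T_k-T'_l$ of the two vanishing times. Among the orbits passing near the vertex, a set of positive area shares one itinerary from the incoming square $(k,l)$ to the outgoing square $(k',l')$. If the amplitudes were proportional, its map would carry $\{T_k=T'_l\}$ to $\{T_{k'}=T'_{l'}\}$. At $\epsilon=0$ the map is the identity and these hyperplanes differ. ∎

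## B Proof of Proposition 6

The mechanism is the unbounded twisting found by van Strien and Sparrow [vSS11].

By Proposition 5(a), the orbit is a cycle of pendulum edges. Take a section $D_i$ at each of its vertices $z_i$, and let $F_i:D_i\to D_{i+1}$ be the local holonomy. Near $z_i$, both $\Sigma$ and $D_i$ are cones, and dilations about $z_i$ map orbits to orbits. So the incoming and outgoing amplitudes $\Psi_i^-,\Psi_i^+$ are homogeneous of degree one on $D_i$. They are continuous, positive off $z_i$, and satisfy $\Psi^-_{i+1}\circ F_i=\Psi_i^+$.

As $F_i$ preserves area, we can scale the amplitude of each edge so that all sets $\{\Psi_i^\pm\le r\}$ have area $r^2$ for small $r$. The ratio $\rho_i=\Psi_i^+/\Psi_i^-$ depends only on the angle around $z_i$, and is nonconstant by Proposition 5(c). By equality of areas, it takes values on both sides of $1$.

Choose $\delta\in(0,1)$ and proper closed angular intervals $S_i$ such that $\rho_i<(1+\delta)^{-2}$ at one end of $S_i$ and $\rho_i>(1+\delta)^2$ at the other. Let $S_i'$ be a slightly larger interval. In the coordinates $(\Psi_i^+,\text{angle})$, define
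$$X_i=[r,(1+\delta)r]\times S'_i .$$

We claim that, as $r\to0$, the lifted angle of $F_i(z)$ changes by an amount tending to infinity along every path joining the left and right sides of $X_i$, uniformly in the path.

While an orbit uses only the four facets around the edge, the pair $(U_k,W_l)$ circles a quadrilateral, with period proportional to its amplitude $\Psi$. So it has a dilation-invariant phase $\vartheta\in\mathbb R/\mathbb Z$ with $\dot\vartheta=c/\Psi$, where $c>0$ is constant.

Let $T(z)$ be the travel time of $F_i$, and fix a small $t_0>0$. By continuity, orbits of small amplitude use only those four facets during $[t_0,T(z)-t_0]$. Dilating about the two vertices extends this to $[Cr,T(z)-Cr]$ for $z\in X_i$, with $C$ independent of $r$. Thus
$$\vartheta(\varphi_{-Cr}F_iz)=\vartheta(\varphi_{Cr}z)+c\,\frac{T(z)-2Cr}{\Psi_i^+(z)}.$$
By dilation invariance, the two phases are fixed continuous functions of $(\Psi/r,\text{angle})$, evaluated at $F_iz$ and at $z$ respectively. The first term on the right therefore has a lift on $X_i$ that is bounded independently of $r$. Since $T(z)\to T(z_i)>0$, the last term differs by order $1/r$ between the two sides of $X_i$. The left side can change that much only if the lifted angle of $F_iz$ changes unboundedly. This proves the claim.

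For small $r$, the image of every such path therefore crosses the same two lifts of $S_{i+1}$. Their preimages in $X_i$ are disjoint compact sets. Along each crossing, $\Psi^+_{i+1}=\rho_{i+1}\Psi^-_{i+1}$ takes values below $r/(1+\delta)$ and above $(1+\delta)^2r$. So the boxes $X_i$ form a horseshoe. ∎

## C Proof of Proposition 7

**Smooth Energy Levels.** Consider a smooth star-shaped level of a Hamiltonian $G$ on $\mathbb R^4$. The planes transverse to the flow have a global frame, obtained from the unit normal by quaternionic multiplication. The *rotation number* of a periodic orbit is the mean number of turns per period of the linearized flow in this frame. The level is *dynamically convex* if all rotation numbers exceed $1$, that is, if all Conley–Zehnder indices are at least $3$. A *Hopf orbit* is a simple unknotted periodic orbit with self-linking number $-1$. The linearized flow links a Hopf orbit at a rate per period equal to its rotation number minus one. We use four known results.

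- (S1) A level with positive definite curvature is dynamically convex [HWZ98].
- (S2) On such a level, every periodic orbit of least action is a Hopf orbit [AEK24, Theorem 1]. The least action is a symplectic capacity, so it is monotone under inclusion.
- (S3) On a dynamically convex level, every Hopf orbit bounds a disc-like global surface of section [Hry14, Theorem 1.7]. In particular, every other periodic orbit links it positively.
- (S4) In the frame above, a transverse vector with unit direction $\eta$ turns at angular speed $D^2G(\eta,\eta)+D^2G(\hat\xi,\hat\xi)$, where $\hat\xi$ is the unit direction of the flow [GS06].

**Smoothing.** Let $H_n$ be the convolution of $H$ with an even nonnegative mollifier of radius $1/n$, plus $\delta_n|z|^2$. Take $\delta_n>0$ so small that this term changes the flow near $\Sigma$ by at most $1/n$ in $C^1$ during time $n$. The flows on $\{H_n=1\}$ form an approximation of $\varphi$, and (S1) and (S2) apply to them.

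Inside a facet, the convolution equals $H$. Near the interior of a triangle between cells $c$ and $c'$, its velocity lies in $\operatorname{span}(\xi_c,\xi_{c'})$. The projection along this plane is conserved, so the holonomy across the triangle is exactly that of $\varphi$. Thus holonomies converge in $C^1$ along segments that avoid edges. By Proposition 5(b), every periodic orbit of $\varphi$ continues to $\{H_n=1\}$ for large $n$.

Across a triangle, the integral of $D^2H_n(\dot z,\dot z)$ tends to the payoff gain of the step. So by (S4), every transverse vector gains an angle of at least some fixed $c_0>0$ at each such crossing, and it never turns backward.

Let $\gamma_n$ be an orbit of least action. The periods are bounded, so a subsequence converges to a periodic orbit $\gamma$ of $\varphi$. The limit is traversed once, since otherwise the continuation of the simple orbit would have smaller action. So $\gamma_n$ is the continuation of $\gamma$, and $\gamma$ is unknotted.

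The return map at $\gamma$ is linear, so $\varphi$ extends to the solid torus $N$. Choose a continuous map $\theta:N\to\mathbb R/\mathbb Z$ representing linking with $\gamma$. Let $\Theta(z,t)$ be its lifted increment along the orbit of $z$ during $[0,t]$.

**Claim.** *Every ergodic measure $\mu$ on $N$ satisfies $\int\Theta(z,1)\,d\mu>0$.*

*Measures on the boundary.* The linking rate per period is the limit of the rotation numbers of $\gamma_n$, minus one. It is nonnegative by (S1). If it were zero, $\gamma$ would be hyperbolic with positive eigenvalues. The rotation numbers of $\gamma_n$ would then be integers tending to $1$, contradicting (S1).

*Other periodic orbits.* Their continuations link $\gamma_n$ positively by (S3), and linking numbers pass to the limit.

*The remaining measures.* Suppose the integral is nonpositive. We shall close up an orbit while preserving dynamical convexity, and so contradict (S3).

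Choose a nonperiodic point $z$ in the support of $\mu$, inside a facet. No triangle is parallel to the flow, so only finitely many straight pieces of orbits have both ends on edges or vertices. The orbit of $z$ uses each at most once. Hence its forward orbit crosses the interiors of triangles infinitely often.

Near $z$, take affine symplectic coordinates $(t,H,y)$ with $y\in\mathbb R^2$, in which the flow is $\partial_t$. Let $Z=\{|t|\le t_0,\ |y|<r\}$ be a small cylinder around $z$, disjoint from $\gamma$. Fix an integer $k$, to be specified below. For small $r$, every orbit leaving $\overline Z$ crosses $k$ triangles before it returns. The same holds for $H_n$ when $n$ is large.

For a point of the disc $D=Z\cap\{t=0\}$, follow its orbit to the first return and close the loop within $D$. By Kac's formula, $\int\Theta(\cdot,1)\,d\mu$ is the integral of the linking numbers of these loops against the measure induced on $D$. The closing arcs contribute a bounded coboundary, whose integral is zero. So some first-return loop, from $a\in D$ to $b\in D$, has linking number at most zero.

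Choose a thin ellipse inside $D$ that contains the segment $ab$ in its interior and is centered at its midpoint. Let $K(y)$ be a smooth Hamiltonian supported in this ellipse, whose time-one map turns each concentric ellipse by an angle in $[0,\pi]$, and by exactly $\pi$ near the segment. This map sends $b$ to $a$. Whatever the eccentricity, $|\nabla K|=O(r)$ and $|K|=O(r^2)$. Near $Z$, replace $H_n$ by
$$G=H_n+\chi(t)K(y-d),$$
where $\chi\ge0$ is a fixed smooth function supported in $(-t_0,t_0)$ with $\int\chi=1$, and $d$ is a small translation. For small $r$ the level remains star-shaped throughout this deformation, so $\gamma_n$ remains a Hopf orbit.

The orbit of $H_n$ leaving $Z$ at $y=a$ arrives at the entrance at some $b_n\to b$, avoiding the perturbation on the way. Its next exit point, as a function of $d$, converges uniformly to $a+2d$. By Brouwer's theorem, for large $n$ some small $d$ closes the orbit. This periodic orbit has nonpositive linking number with $\gamma_n$.

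It remains to check dynamical convexity. Periodic orbits that avoid the perturbation are covered by (S1). Inside $Z$, as $n\to\infty$, the transverse linearized flow tends to one that is linearly conjugate to a shear composed with a rotation by at most $\pi$. A shear turns a vector by less than $\pi$, and a linear change of frame alters its total turning by less than $\pi$. The global frame is nearly constant in $Z$, because the perturbation is $C^1$-small. So a vector loses at most an absolute constant $C_0$ of angle in each passage.

Choose $k$ with $kc_0>C_0+2\pi$. Then along any periodic orbit that meets the perturbation, every vector makes more than one turn per period. So the level is dynamically convex, contradicting (S3). This proves the claim.

**The Disc.** We finish with the argument of Schwartzman and Fried [Sch57, Fri82]. There is $T$ such that $\Theta(z,T)>0$ for all $z\in N$. Otherwise, a limit of empirical measures would have nonpositive mean, and so would one of its ergodic components. The function
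$$\bar\theta(z)=\theta(z)+\frac1T\int_0^T\Theta(z,t)\,dt$$
is homotopic to $\theta$ and has derivative $\Theta(z,T)/T>0$ along orbits.

So $S=\bar\theta^{-1}(0)$ is a global cross-section. The flow identifies it locally with sections, so it is a compact surface with boundary. Moreover, $S\times\mathbb R$ is the infinite cyclic cover of the solid torus $N$, which is contractible. Hence $S$ is a closed disc. The return map $\Phi$ preserves orientation because $N$ is orientable. The area $|\omega|$ on sections induces the required invariant measure, which is finite because $S$ is compact. ∎
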